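\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{df}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cG}{\mathcal G}
\newcommand{\cV}{\mathcal V}
\newcommand{\cX}{\mathcal X}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}

\title{Uniform efficiency of local privacy mechanisms:\\ the exact cost of an unknown location and scale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Amorino and Gloter proved that the largest Fisher information on a scalar parameter under $\alpha$-local differential privacy is equivalent to $\frac{\alpha^2}{4}\|\dot p_{\theta_0}\|_1^2$ as $\alpha\to0$. Their optimal mechanism is built from the unknown value $\theta_0$. We extend their theorem to the case where one mechanism must serve a whole set of parameters, of any dimension. The resulting quantity gives the exact asymptotic minimax risk of non-interactive protocols. We then evaluate it for location--scale families whose scale ranges over $[\eps,1]$. It decays like $1/\log(1/\eps)$, and we find the sharp high-privacy constant: on the line, an $H^{1/2}$ seminorm takes the place of the $L^1$ information. For the Gaussian and Student families we obtain sharp constants at every privacy level and in every dimension. In particular, the standardized asymptotic minimax risk for a Gaussian mean in $\R^d$ is equivalent to $d^2\log(1/\eps)/(nC(\alpha))$, where $C(\alpha)$ is the largest Shannon capacity of an $\alpha$-private channel.
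\end{abstract}
\noindent\textit{MSC2020 subject classifications: Primary 62F12, 68P27; secondary 62C20, 42B25}

\tableofcontents

\section{Introduction}
Many statistical studies rely on records that their owners do not wish to disclose. Differential privacy \cite{DMNS} measures the protection offered by a randomized release. In its local version ($\alpha$-LDP), every individual randomizes their own record, and a parameter $\alpha>0$ bounds what the result reveals. The statistician is free to design the randomization, and so wants the design that retains the most information.

Minimax rates in this model were studied in \cite{DJW}, and Duchi and Ruan \cite{DR} identified the $L^1$ information as the quantity governing the local risk up to constants. Steinberger \cite{Ste} showed that, for a scalar parameter, the best asymptotic variance of sequentially interactive procedures is the inverse of the maximal private Fisher information. Kalinin and Steinberger \cite{KS} computed this maximum for a Gaussian mean and small $\alpha$. On finite alphabets, optimal mechanisms are described in \cite{KOV} and, more recently, in \cite{GNCI,NPL}.

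The closest work to ours is that of Amorino and Gloter \cite{AG}, continued in \cite{AG2}. For a regular model with a scalar parameter, Theorem 2 of \cite{AG} states that
\begin{equation}\label{eq:AG}
\frac{(e^\alpha-1)^2}{2e^\alpha(1+e^\alpha)}\|\dot p_{\theta_0}\|_1^2\le\sup_{q\in\cQ_\alpha}\cI_{\theta_0}(q)\le\frac{(e^\alpha-1)^2}{4}\|\dot p_{\theta_0}\|_1^2,
\end{equation}
where $\cQ_\alpha$ is the class of $\alpha$-LDP mechanisms and $\cI_\theta(q)$ is the Fisher information of the released variable. Their Theorem 3 shows that an extremal mechanism attains the supremum.

The optimization in \eqref{eq:AG} takes place at a single point, and its solution depends on that point. To use it, one must question a first group of individuals, estimate $\theta_0$, and send the estimate to the others. When the mechanism has to be fixed before any data are collected, \eqref{eq:AG} provides only an upper bound.

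Less is known in that situation. For a Gaussian mean with unknown variance, Joseph et al.\ \cite{JKMW} give a one-round protocol whose squared error carries a factor $\log(\sigma_{\max}/\sigma_{\min})$ and powers of $\log n$. Their lower bound covers interactive protocols and has no such factor. Under communication constraints, limits of non-adaptive schemes appear in \cite{KD}, and Cai and Wei \cite{CW} show that adapting to the variance without interaction has a cost of logarithmic order.

\subsection{Our contribution}
We replace the point $\theta_0$ by a set $K$ and maximize the smallest information over $K$. Theorem~\ref{th:general} extends both theorems of \cite{AG} quoted above to arbitrary $K$ and to vector parameters. Proposition~\ref{pr:risk} shows that the maximin information is the inverse of the asymptotic minimax risk of non-interactive protocols. These two statements follow from the methods of \cite{AG} and from classical asymptotic theory.

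Our main contribution is the evaluation of this quantity for the location--scale families $\sigma^{-d}p((x-m)/\sigma)$ with $\sigma\in[\eps,1]$. Set
\begin{equation}\label{eq:cap}
\beta=\frac{\alpha}{1-e^{-\alpha}},\qquad C(\alpha)=\beta-1-\log\beta .
\end{equation}
One has $C(\alpha)\sim\alpha^2/8$ as $\alpha\to0$ and $C(\alpha)\sim\alpha$ as $\alpha\to\infty$. Theorem~\ref{th:ls} shows that, as $\eps\to0$, the standardized maximin information lies asymptotically between
\[
\frac{2C(\alpha)\,\Phi^*}{\log(1/\eps)}\qquad\text{and}\qquad\frac{(e^{\alpha/2}-1)^2\,\Phi^*}{\log(1/\eps)},
\]
where $\Phi^*$ is computed from the Fourier transform of $p$. As in \eqref{eq:AG}, both prefactors are equivalent to $\alpha^2/4$. For the information on a real location parameter,
\[
\Phi^*=\frac12\iint\Big(\frac{p(x)-p(y)}{x-y}\Big)^2dx\,dy ,
\]
whereas the constant in \eqref{eq:AG} is $\|p'\|_1^2$.

Theorem~\ref{th:exact} removes the restriction to high privacy. It shows that the lower bound is exact for \emph{every} $\alpha>0$ and every $d$ in the Gaussian and Student families, for trace criteria. This yields the sharp minimax constants for a Gaussian mean and for the two parameters of a Cauchy law (Corollary~\ref{co:risk}). In particular, the factor $\log(\sigma_{\max}/\sigma_{\min})$ of \cite{JKMW} is necessary in one round, and the powers of $\log n$ are not needed asymptotically. To our knowledge, Theorems~\ref{th:ls} and~\ref{th:exact} and Corollary~\ref{co:risk} are new.

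The upper bounds express that a mechanism has a fixed amount of information to share among all scales. They rest on Calder\'on's formula \cite{Cal} and on identities of de Bruijn type \cite{Stam}. A bound on Fisher information by mutual information at a single parameter is given in \cite{BO}, and $C(\alpha)$ appears as a bound on private mutual information in \cite{Wang}. The lower bound uses a periodic mechanism with a random period, whose profile is a nonlinear variant of a Riesz product. Periodic encodings, with the localization left to the decoder, were used to obtain optimal rates in \cite{LBY,Miao}.

\medskip
Section~\ref{s:form} sets up the problem. Sections~\ref{s:gen} and~\ref{s:ls} contain the main results, for general models and for location--scale families. Section~\ref{s:ex} treats examples and Section~\ref{s:impl} describes simpler mechanisms. Tools and deferred proofs are in Appendices~\ref{a:tools}--\ref{a:tech}.

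\section{Problem formulation}\label{s:form}
Throughout, $M=e^\alpha$ and $\tau=\tanh(\alpha/2)$, and $\preceq$ is the Loewner order. Let $\cX\subset\R^d$ be open. A Markov kernel $q$ from $\cX$ to a Polish space $\cZ$ belongs to $\cQ_\alpha$ if $q(A\mid x)\le Mq(A\mid x')$ for all Borel sets $A$ and all $x,x'$. The space $\cZ$ may depend on $q$.

The private variable has a Lebesgue density $p_\theta$, where $\theta$ lies in an open set $\Theta\subset\R^k$. The model is differentiable in quadratic mean at every point. We write $\dot p_\theta\in L^1(\cX;\R^k)$ for the product of the score and the density, so that $\int\dot p_\theta=0$. The next lemma is essentially contained in \cite{AG,Ste}; see Appendix~\ref{a:tools}.

\begin{lem}\label{le:rep}
For $q\in\cQ_\alpha$ there are a measure $\mu$ on $\cZ$ and a measurable map $(x,z)\mapsto r_z(x)\in[1,M]$ such that $q(dz\mid x)=r_z(x)\mu(dz)$ for almost every $x$. In particular $\mu(\cZ)\le1$. The released variable has $\mu$-density $u_\theta(z)=\int r_zp_\theta\in[1,M]$ and Fisher information
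\begin{equation}\label{eq:fisher}
\cI_\theta(q)=\int_\cZ\frac{\dot u_\theta\dot u_\theta^\top}{u_\theta}\,d\mu,\qquad\dot u_\theta(z)=\int r_z\dot p_\theta .
\end{equation}
\end{lem}

We call $q$ \emph{extremal} if $r_z(x)$ can be taken in $\{1,M\}$. If a mechanism is drawn at random, independently of the data, and the draw is published, then the information is the average of the individual informations. We refer to this as a \emph{public mixture}.

\begin{df}
A criterion is a function $\Phi(A)=\inf_{P\in\mathcal S}\tr(PA)$ on positive semidefinite $k\times k$ matrices, where $\mathcal S$ is a nonempty set of such matrices.
\end{df}

A criterion is increasing, concave, positively homogeneous and upper semicontinuous. The trace and the trace of a diagonal block are criteria. So is
\[
\Phi_W(A)=\inf\{\tr(NN^\top A):\ \tr(N^\top W^{1/2})=1\}
\]
for a nonzero $W\succeq0$. By the Cauchy--Schwarz inequality, $\Phi_W(A)=1/\tr(WA^{-1})$ when $A$ is invertible.

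Given a criterion $\Phi$, a nonempty set $K\subset\Theta$ and a weight $\rho:K\to(0,\infty)$, we study
\begin{equation}\label{eq:J}
\cJ_\alpha(K)=\sup_{q\in\cQ_\alpha}\ \inf_{\theta\in K}\ \rho(\theta)\,\Phi(\cI_\theta(q)).
\end{equation}

\section{Main results: General parameter sets}\label{s:gen}
\subsection{A uniform bound on the Fisher information}
Let $U$ be the unit ball of $L^\infty(\cX)$ with its weak-$\star$ topology, and let $v_\theta(h)=\int h\dot p_\theta$. Define
\[
\cV(K)=\sup_\lambda\ \inf_{\theta\in K}\ \rho(\theta)\,\Phi\Big(\int_Uv_\theta(h)v_\theta(h)^\top\lambda(dh)\Big),
\]
where $\lambda$ ranges over the probability measures on $U$. This quantity does not depend on $\alpha$.

\begin{thm}\label{th:general}
For every $\alpha>0$, the supremum in \eqref{eq:J} is attained by an extremal mechanism, and
\[
\frac{(e^\alpha-1)^2}{(e^\alpha+1)^2}\,\cV(K)\le\cJ_\alpha(K)\le\frac{(e^\alpha-1)^2}{4}\,\cV(K).
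\]
Hence $\alpha^{-2}\cJ_\alpha(K)\to\cV(K)/4$ as $\alpha\to0$.
\end{thm}

\begin{proof}
Write $r_z=\frac{M+1}2+\frac{M-1}2h_z$ with $h_z\in U$. Then $\dot u_\theta(z)=\frac{M-1}2v_\theta(h_z)$. Let $\lambda$ be the image of $\mu/\mu(\cZ)$ under $z\mapsto h_z$. Since $u_\theta\ge1$ and $\mu(\cZ)\le1$, formula \eqref{eq:fisher} gives $\cI_\theta(q)\preceq\frac{(M-1)^2}4\int v_\theta v_\theta^\top d\lambda$ for all $\theta$. This proves the upper bound.

Conversely, draw $h$ from $\lambda$ and publish it together with a random sign of mean $\tau h(X)$. We use here the jointly measurable version of $h(x)$ recalled in Appendix~\ref{a:tools}. The mechanism is private because $(1+\tau)/(1-\tau)=M$, and its information is
\[
\int\frac{\tau^2v_\theta(h)v_\theta(h)^\top}{1-\tau^2(\int hp_\theta)^2}\,\lambda(dh)\succeq\tau^2\int v_\theta v_\theta^\top d\lambda .
\]
This proves the lower bound. For attainment, apply Lemma~\ref{le:compact} to a maximizing sequence, and use that $\Phi$ is increasing and upper semicontinuous.
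\end{proof}

\begin{rem}
Take $k=1$, $K=\{\theta_0\}$, $\rho=1$ and $\Phi(A)=A$. Then $\cV(K)=\|\dot p_{\theta_0}\|_1^2$, and we recover \eqref{eq:AG} with a larger lower constant. Suprema of quadratic forms over $U$ already occur in the lower bounds of \cite{DJW}. The reduction of private mechanisms to one bit and a public coin goes back to \cite{BS}.
\end{rem}

\subsection{Minimax risk without interaction}
Let $X_1,\dots,X_n$ be independent with density $p_\theta$. Individual $i$ releases $Z_i\sim q_i(\cdot\mid X_i)$, where $q_1,\dots,q_n\in\cQ_\alpha$ are fixed in advance. They may differ from one another and depend on $n$. Set
\[
R_n(K)=\inf_{q_1,\dots,q_n}\ \inf_{\hat\theta}\ \sup_{\theta\in K}\ \frac{\E_\theta[(\hat\theta-\theta)^\top W(\hat\theta-\theta)]}{\rho(\theta)} .
\]

\begin{prop}\label{pr:risk}
Let $K$ be compact and convex with nonempty interior, let $\rho$ be continuous and let $\Phi=\Phi_W$. Assume that $\theta\mapsto p_\theta\in L^1$ is continuously differentiable, is injective on $K$, and has linearly independent partial derivatives on $K$. Then $\cJ_\alpha(K)>0$ and $nR_n(K)\to1/\cJ_\alpha(K)$.
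\end{prop}

The proof is in Appendix~\ref{a:risk}.

\section{Main results: Location--scale families}\label{s:ls}
We now take $\cX=\R^d$ and $\theta=(m,\sigma)\in\R^d\times(0,\infty)$, with
\[
p_\theta(x)=\sigma^{-d}p\Big(\frac{x-m}\sigma\Big),\qquad\psi(y)=-\big(\nabla p(y),\ \operatorname{div}(yp(y))\big)\in\R^{d+1}.
\]
We write $\hat f(\omega)=\int e^{i\omega\cdot y}f(y)dy$ and assume
\begin{equation}\tag{H}
(1+|y|)\nabla\sqrt p\in L^2,\qquad\int|\psi(y)|\log(2+|y|)\,dy<\infty,\qquad\int_1^\infty\sup_{|\omega|=t}|\hat\psi(\omega)|^2\,\frac{dt}t<\infty,
\end{equation}
where derivatives are weak derivatives. The first condition is the usual finiteness of the Fisher information. It makes $\theta\mapsto\sqrt{p_\theta}\in L^2$ continuously differentiable, and it gives
\[
\psi\in L^1,\qquad\int\psi=0,\qquad\sigma\dot p_\theta(x)=\sigma^{-d}\psi\Big(\frac{x-m}\sigma\Big).
\]
When $d=1$ the third condition follows from the first, since $p$ is then bounded and $\psi\in L^2$.

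Fix any set $B\subset\R^d$ with nonempty interior, bounded or not. We consider
\[
K_\eps=B\times[\eps,1],\qquad\rho(\theta)=\sigma^2,\qquad\ell=\log(1/\eps).
\]
The weight $\sigma^2$ makes the pointwise optimum $\cJ_\alpha(\{\theta\})$ independent of $\theta$. Any decay of $\cJ_\alpha(K_\eps)$ is therefore due to the use of a single mechanism.

\subsection{Fisher information over a range of scales}
For a unit vector $e\in\R^d$, define
\begin{equation}\label{eq:Gamma}
\Gamma(e)=\re\int_0^\infty\hat\psi(te)\hat\psi(te)^*\,\frac{dt}t .
\end{equation}
Let $\cG$ be the convex hull of these matrices and let $\Phi^*=\max_{\cG}\Phi$. The following lemma is proved in Appendix~\ref{a:tech}.

\begin{lem}\label{le:Gamma}
Under {\rm(H)}, the map $e\mapsto\Gamma(e)$ is finite, even and continuous, so that $\cG$ is compact. Its average $\Gamma_0\in\cG$ over the unit sphere is positive definite.
\end{lem}

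\begin{thm}\label{th:ls}
Assume {\rm(H)}. For every criterion $\Phi$ and every $\alpha>0$,
\[
2C(\alpha)\,\Phi^*\le\liminf_{\eps\to0}\ \ell\,\cJ_\alpha(K_\eps)\le\limsup_{\eps\to0}\ \ell\,\cJ_\alpha(K_\eps)\le(e^{\alpha/2}-1)^2\,\Phi^* .
\]
Both $2C(\alpha)$ and $(e^{\alpha/2}-1)^2$ are equivalent to $\alpha^2/4$ as $\alpha\to0$.
\end{thm}

The proof, in Appendix~\ref{a:ls}, derives the two bounds from matrix inequalities (Propositions~\ref{pr:upper} and~\ref{pr:lower}).

\begin{rem}
When $d=1$, the set $\cG$ consists of one matrix. With $P(x)=(p(x),xp(x))^\top$, Plancherel's formula gives
\[
\Gamma=\frac12\iint\frac{(P(x)-P(y))(P(x)-P(y))^\top}{(x-y)^2}\,dx\,dy .
\]
Thus, in the high-privacy limit, the same mechanisms are optimal for all criteria. There is no trade-off between estimating $m$ and estimating $\sigma$.
\end{rem}

\subsection{Exact constants at every privacy level}
\begin{thm}\label{th:exact}
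Let $\alpha>0$ and $d\ge1$ be arbitrary.
\begin{enumerate}
\item If $p$ is the standard Gaussian density and $\Phi$ is the trace of the location block, then
\[
\lim_{\eps\to0}\ \ell\,\cJ_\alpha(K_\eps)=C(\alpha).
\]
\item If $p(y)\propto(1+|y|^2)^{-(d+\nu)/2}$ with $\nu>0$, and $\Phi$ is the full trace, then
\[
\lim_{\eps\to0}\ \ell\,\cJ_\alpha(K_\eps)=\nu\,C(\alpha).
\]
\end{enumerate}
In both cases the limit equals $2C(\alpha)\Phi^*$.
\end{thm}

The proof is in Appendix~\ref{a:exact}. It uses the mutual information between the private and the released variable, viewed as a function of the parameter:
\[
H(\theta)=\int_\cZ\Big[\int r_z\log r_z\ p_\theta\,dx-u_\theta(z)\log u_\theta(z)\Big]\mu(dz).
\]

\begin{lem}\label{le:H}
For every $q\in\cQ_\alpha$ we have $0\le H\le C(\alpha)$. Suppose that $\theta\mapsto p_\theta\in L^1$ is twice continuously differentiable and that $\mathcal Lp_\theta=0$, where $\mathcal L=\sum_{i,j}a_{ij}(\theta)\partial_{\theta_i}\partial_{\theta_j}+\sum_ib_i(\theta)\partial_{\theta_i}$. Then
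\[
\mathcal LH(\theta)=-\tr\big(a(\theta)\,\cI_\theta(q)\big).
\]
\end{lem}

\begin{proof}
Jensen's inequality gives $H\ge0$. The chord of $v\log v$ over $[1,M]$ is $\beta(v-1)$. Writing $u=u_\theta(z)$, the bracket in $H$ is therefore at most $u(\beta-\beta/u-\log u)$. The second factor is largest at $u=\beta$, where it equals $C(\alpha)$. Since $\int u_\theta\,d\mu=1$, we get $H\le C(\alpha)$.

As $r_z$ is bounded and $\mu$ is finite, we may differentiate under the integrals. The operator $\mathcal L$ annihilates both $u_\theta$ and $\int r_z\log r_z\,p_\theta$. The chain rule gives $\mathcal L(u\log u)=(1+\log u)\mathcal Lu+\dot u^\top a\dot u/u$, and \eqref{eq:fisher} concludes.
\end{proof}

\section{Examples of application}\label{s:ex}
\subsection{Univariate families}
For an even density on $\R$ with $f=\hat p$, we have $\hat\psi(t)=t(if(t),f'(t))$. Hence $\Gamma$ is diagonal, with entries $\Gamma_{mm}=\int_0^\infty tf(t)^2dt$ and $\Gamma_{\sigma\sigma}=\int_0^\infty tf'(t)^2dt$. The table compares them with the constant of \eqref{eq:AG} for the location.
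\[
\begin{array}{l|c|c|c|c}
&f(t)&\|p'\|_1^2&\Gamma_{mm}&\Gamma_{\sigma\sigma}\\\hline
\text{Gaussian}&e^{-t^2/2}&2/\pi&1/2&1/2\\
\text{Laplace}&(1+t^2)^{-1}&1&1/2&1/3\\
\text{Cauchy}&e^{-|t|}&4/\pi^2&1/4&1/4
\end{array}
\]
For a Gaussian mean under high privacy, \eqref{eq:AG} thus exceeds what a single mechanism can guarantee by the asymptotic factor $\frac4\pi\log(1/\eps)$.

\subsection{Sharp minimax constants}
\begin{cor}\label{co:risk}
Let $B=[-1,1]^d$ and fix any $\alpha>0$.
\begin{enumerate}
\item In the model $\mathcal N(m,\sigma^2\Id)$, with loss $|\hat m-m|^2/\sigma^2$,
\[
\lim_{n\to\infty}nR_n(K_\eps)\ \sim_{\eps\to0}\ \frac{d^2\log(1/\eps)}{C(\alpha)} .
\]
\item In the Cauchy model on $\R$, with loss $[(\hat m-m)^2+(\hat\sigma-\sigma)^2]/\sigma^2$,
\[
\lim_{n\to\infty}nR_n(K_\eps)\ \sim_{\eps\to0}\ \frac{4\log(1/\eps)}{C(\alpha)} .
\]
\end{enumerate}
\end{cor}

\begin{proof}
Proposition~\ref{pr:risk} applies to both models, so it suffices to evaluate $\cJ_\alpha(K_\eps)$ for $\Phi_W$.

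In the first case, $W$ is the projection on the location block. For invertible $A$ we have $\tr(WA^{-1})\ge\tr((A_{mm})^{-1})\ge d^2/\tr A_{mm}$. Thus $\Phi_W(A)\le\tr(A_{mm})/d^2$, and this extends to singular $A$ by monotonicity. Theorem~\ref{th:exact} gives $\limsup\ell\cJ_\alpha(K_\eps)\le C(\alpha)/d^2$. By \eqref{eq:radial} below, $\Gamma_0=\diag(\Id/(2d),1/2)$, so $\Phi_W(\Gamma_0)=1/(2d^2)$. Theorem~\ref{th:ls} gives the matching lower bound.

In the second case $W=\Id$. We have $\Phi_W(A)\le\tr(A)/4$ and $\Phi_W(\Gamma)=1/8$, so both bounds equal $C(\alpha)/4$.
\end{proof}

\section{Towards practical implementation}\label{s:impl}
All mechanisms in our lower bounds have the following form. A \emph{pattern} is a measurable $1$-periodic function $r:\R\to[1,M]$, and $\langle\cdot\rangle$ denotes the mean over a period. Given a unit vector $e$ and a period $L>0$, an individual holding $x$ releases $Z\in[0,1]$ with density
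\begin{equation}\label{eq:mech}
z\mapsto r(z+e\cdot x/L)/\langle r\rangle .
\end{equation}
This mechanism belongs to $\cQ_\alpha$. Put
\[
u(z,t)=\int r(z+t\,e\cdot y)p(y)\,dy,\qquad w(z,t)=\int r(z+t\,e\cdot y)\psi(y)\,dy .
\]
The density of $Z$ is $u(z+e\cdot m/L,\sigma/L)/\langle r\rangle$. Its gradient in $\theta$, multiplied by $\sigma$, is the same expression with $w$ in place of $u$. Therefore, whatever the value of $m$,
\begin{equation}\label{eq:G}
\sigma^2\cI_\theta=G_{r,e}(\sigma/L),\qquad G_{r,e}(t)=\frac1{\langle r\rangle}\Big\langle\frac{ww^\top}u(\cdot,t)\Big\rangle .
\end{equation}
Now fix $T>1$, draw $\log L$ uniformly on $[\log(\eps/T),\log T]$, and publish $L$. For each $\sigma\in[\eps,1]$, the range of $\sigma/L$ contains $[1/T,T]$. The resulting public mixture satisfies
\begin{equation}\label{eq:mix}
\sigma^2\cI_\theta\succeq\frac1{\ell+2\log T}\int_{1/T}^TG_{r,e}(t)\,\frac{dt}t\qquad\text{on }\R^d\times[\eps,1].
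\end{equation}

The pattern used for Theorem~\ref{th:ls} oscillates on many scales. In two cases a rectangular pattern is enough, which gives a periodic version of the square wave mechanism of \cite{SW}. One may then take $\log T=\sqrt\ell$.

\emph{High privacy.} Let $r=M$ on $[0,\frac12)$ and $r=1$ on $[\frac12,1)$. A shift by $\frac12$ turns $(u,w)$ into $(2\langle r\rangle-u,-w)$. By convexity of $1/u$, we get $G_{r,e}\succeq\langle ww^\top\rangle/\langle r\rangle^2$. Parseval's formula then yields $\int_0^\infty G_{r,e}(t)\,dt/t\succeq\tau^2\Gamma(e)$, which is optimal as $\alpha\to0$. For $d=1$, this mechanism does not depend on $p$.

\emph{Gaussian data.} The location block of $G_{r,e}(t)$ has trace $-t\,\partial_t\langle u\log u\rangle/\langle r\rangle$, by de Bruijn's identity. Its integral against $dt/t$ is $\langle r\log r\rangle/\langle r\rangle-\log\langle r\rangle$. This equals $C(\alpha)$ when $r=M$ on an interval of length $(\beta-1)/(M-1)$ and $r=1$ on the rest of the period.

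Two questions are left open. Our constants are obtained as $\eps\to0$, and we do not determine $\cJ_\alpha(K_\eps)$ for fixed $\eps$. For a general density and fixed $\alpha$, we also do not close the gap in Theorem~\ref{th:ls}.

\appendix
\section{Tools on privacy mechanisms}\label{a:tools}
We use two facts from \cite{AG}.

The first is in their Appendix A. The sets $U$ and $\mathcal C=\{r\in L^\infty(\cX):1\le r\le M\}$ are compact and metrizable in the weak-$\star$ topology. On each of them there is a jointly measurable map $(x,r)\mapsto e_x(r)$, with values in $[-1,1]$ or $[1,M]$ respectively, such that $e_x(r)=r(x)$ for almost every $x$.

The second is in their Appendix C. Every $q\in\cQ_\alpha$ has jointly measurable densities $q_x(z)\in[1/M,M]$ with respect to a probability $\vartheta$, and for each $z$ one has $q_x(z)\le Mq_{x'}(z)$ for almost every $(x,x')$.

\begin{proof}[Proof of Lemma~\ref{le:rep}]
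Let $\underline q(z)=\operatorname{ess\,inf}_xq_x(z)$ and $\mu=\underline q\,\vartheta$. Let $r_z(x)$ be $q_x(z)/\underline q(z)$ truncated to $[1,M]$. For each $z$ the truncation affects only a null set of $x$, so Fubini's theorem gives the representation. By Lemma 3.1 of \cite{Ste}, the released model is differentiable in quadratic mean, and its score is the conditional expectation of the private score. That score is $\dot u_\theta/u_\theta$, which gives \eqref{eq:fisher}.
\end{proof}

The map $z\mapsto r_z\in\mathcal C$ is measurable, because the topology of $\mathcal C$ is generated by countably many functionals $r\mapsto\int rf$ with $f\in L^1$.

\begin{lem}\label{le:compact}
For any sequence $(q_n)$ in $\cQ_\alpha$ there are a subsequence and an extremal $q\in\cQ_\alpha$ such that, for every $\theta$, the limit of $\cI_\theta(q_n)$ along the subsequence exists and is $\preceq\cI_\theta(q)$.
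\end{lem}

\begin{proof}
Push the measures of Lemma~\ref{le:rep} forward to $\mathcal C$. They have mass at most one, so a subsequence converges weakly to some $\mu$. The identity $\int_{\mathcal C}(\int rf)\mu(dr)=\int f$, for $f\in L^1$, passes to the limit. Hence $\int e_x(r)\mu(dr)=1$ for almost every $x$. The map $r\mapsto(\int r\dot p_\theta)(\int r\dot p_\theta)^\top/\int rp_\theta$ is continuous on $\mathcal C$. So $\cI_\theta(q_n)$ converges to the information of the kernel $e_x(r)\mu(dr)$.

Let $q$ release $(r,t)\in\mathcal C\times[1,M]$ with density $1+(M-1)\mathbf 1\{e_x(r)>t\}$ with respect to the product of $\mu$ and the uniform law. On the exceptional null set of $x$, use the law attached to a fixed good point. Then $q$ is extremal. Discarding $t$ returns the kernel $e_x(r)\mu(dr)$ and cannot increase the information.
\end{proof}

\section{Proof of main results}
\subsection{Location--scale families: proof of Theorem~\ref{th:ls}}\label{a:ls}
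Set $b(t)=\int|\psi(y)|\min(1,t|y|)\,dy$. Since $\int_0^1\min(1,t|y|)\,dt/t\le1+\log_+|y|$, assumption (H) gives
\begin{equation}\label{eq:b}
\int_0^1b(t)\,\frac{dt}t<\infty .
\end{equation}
We start with the upper bound. Fix a cube $Q\subset B$.

\begin{prop}\label{pr:upper}
For each $\eta>0$ there is $\sigma_0\in(0,1)$ with the following property. For every $q\in\cQ_\alpha$ there exists $\Gamma\in\cG$ such that
\[
\int_0^{\sigma_0}\frac1{|Q|}\int_Q\sigma^2\cI_{(m,\sigma)}(q)\,dm\,\frac{d\sigma}\sigma\preceq\big((\sqrt M-1)^2+\eta\big)\Gamma .
\]
\end{prop}

\begin{proof}
Below, $c$ denotes constants depending only on $p$, $Q$ and $\alpha$. Let $\bar r_z$ be the mean of $r_z$ over $Q$, and let $g_z=(r_z-\bar r_z)\mathbf 1_Q$. Lemma~\ref{le:rep} gives $\int\bar r_z\,\mu(dz)=1$. As $r_z$ takes values in $[1,M]$,
\begin{equation}\label{eq:var}
\frac{\|g_z\|_2^2}{|Q|}\le(M-\bar r_z)(\bar r_z-1)=\bar r_z\Big(M+1-\bar r_z-\frac M{\bar r_z}\Big)\le(\sqrt M-1)^2\,\bar r_z .
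\end{equation}
Because $\int\psi=0$, we can write $\sigma\dot u_\theta(z)=w_0+w_1$, where
\[
w_0=\int g_z(m+\sigma y)\psi(y)\,dy,\qquad w_1=\int_{m+\sigma y\notin Q}\big(r_z(m+\sigma y)-\bar r_z\big)\psi(y)\,dy .
\]
Both vectors are bounded by $M\|\psi\|_1$. Together with $u_\theta\ge1$, this gives
\[
\sigma^2\,\dot u_\theta\dot u_\theta^\top/u_\theta\preceq w_0w_0^\top+c|w_1|\,\Id .
\]

The proportion of points $m\in Q$ with $m+\sigma y\notin Q$ is at most $c\min(1,\sigma|y|)$. So the mean of $|w_1|$ over $Q$ is at most $c\,b(\sigma)$.

The Fourier transform of $w_0$ in $m$ is $\hat g_z(\omega)\hat\psi(-\sigma\omega)$. Plancherel's formula and the substitution $t=\sigma|\omega|$ give Calder\'on's identity
\[
\int_0^\infty\!\!\int_{\R^d}w_0w_0^\top\,dm\,\frac{d\sigma}\sigma=\frac1{(2\pi)^d}\int|\hat g_z(\omega)|^2\,\Gamma\Big(\frac\omega{|\omega|}\Big)d\omega=\|g_z\|_2^2\,\Gamma_z ,
\]
with $\Gamma_z\in\cG$. We take $\Gamma_z=\Gamma_0$ if $g_z=0$.

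Integrate in $z$ and apply \eqref{eq:var}. Since $\Id\preceq c\,\Gamma_0$, the left-hand side of the proposition is at most
\[
(\sqrt M-1)^2\int\Gamma_z\,\bar r_z\,\mu(dz)+c\Big(\int_0^{\sigma_0}b(\sigma)\frac{d\sigma}\sigma\Big)\Gamma_0 .
\]
The first integral belongs to $\cG$. By \eqref{eq:b}, the coefficient of $\Gamma_0$ is at most $\eta$ when $\sigma_0$ is small. The convexity of $\cG$ concludes.
\end{proof}

Restrict the integral in Proposition~\ref{pr:upper} to $\sigma\in[\eps,\sigma_0]$ and apply $\Phi$. As $\Phi$ is an infimum of increasing linear maps,
\[
\log(\sigma_0/\eps)\inf_{\theta\in K_\eps}\sigma^2\Phi(\cI_\theta(q))\le\big((\sqrt M-1)^2+\eta\big)\Phi^*
\]
for every $q$. Letting $\eps\to0$ and then $\eta\to0$ proves the upper bound of Theorem~\ref{th:ls}.

We turn to the lower bound, with the notation of Section~\ref{s:impl}.

\begin{prop}\label{pr:lower}
Let $\Gamma=\sum_i\lambda_i\Gamma(e_i)$ be a finite convex combination that is positive definite, and let $\eta\in(0,1)$. There are a pattern $r$ and $T>1$ such that
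\[
\sum_i\lambda_i\int_{1/T}^TG_{r,e_i}(t)\,\frac{dt}t\succeq2(1-\eta)C(\alpha)\,\Gamma .
\]
\end{prop}

\begin{proof}
We construct a martingale that moves from $\beta$ towards $\{1,M\}$ in small steps, and we place each step on its own scale.

\textbf{Step 1: the martingale.} Let $g(v)=(M-v)(v-1)$ and $0<\delta<1/M$. Let $x_1,x_2,\dots$ be independent and uniform on $\R/\mathbb Z$. Define
\[
F_0=\beta\in(1,M),\qquad F_j=F_{j-1}+\delta\,g(F_{j-1})\cos(2\pi x_j).
\]
On $[1,M]$ we have $\delta g(v)\le\min(M-v,v-1)$ and $g(v)\le Mv$. Hence $(F_j)$ is a martingale with values in $[1,M]$, and $|F_j-F_{j-1}|\le\delta MF_{j-1}$. Put
\[
S_j=\E\Big[\frac{(F_j-F_{j-1})^2}{F_{j-1}}\Big]=\E\Big[\frac{\delta^2g(F_{j-1})^2}{2F_{j-1}}\Big].
\]
The second derivative of $v\log v$ is $1/v$. Taylor's formula and the martingale property give, for every $D\ge1$,
\begin{equation}\label{eq:taylor}
\E[F_D\log F_D]-\beta\log\beta\le\frac1{2(1-\delta M)}\sum_{j=1}^DS_j .
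\end{equation}
The martingale is bounded, so $\sum_j\E[g(F_j)^2]<\infty$, and $\E[g(F_D)]\to0$ as $D\to\infty$. Moreover $0\le\beta(v-1)-v\log v\le g(v)/2$ on $[1,M]$. The left-hand side of \eqref{eq:taylor} therefore tends to $\beta(\beta-1)-\beta\log\beta=\beta C(\alpha)$. We fix $\delta$ small and then $D$ large, so that
\begin{equation}\label{eq:S}
\frac1{\beta(1+\delta M)}\sum_{j=1}^DS_j\ge2(1-\eta/2)\,C(\alpha).
\end{equation}

\textbf{Step 2: separation of the scales.} The function $F_D$ is a trigonometric polynomial $\sum_ac_ae^{2\pi i\,a\cdot x}$, with $a$ in a finite subset of $\mathbb Z^D$. By the martingale property, $F_j$ is the sum of the terms with $a_{j+1}=\dots=a_D=0$. For an integer $N$, define the pattern
\[
r_N(z)=F_D(Nz,N^2z,\dots,N^Dz)=\sum_ac_ae^{2\pi i\omega_az},\qquad\omega_a=\sum_{l=1}^Da_lN^l .
\]
For any fixed $a\in\mathbb Z^D\setminus\{0\}$, we have $\omega_a\neq0$ when $N$ is large. Hence $\langle r_N\rangle=\beta$ for large $N$. For the same reason, if $z$ is uniform, the law of $x(z)=(Nz,\dots,N^Dz)$ converges weakly to the uniform law on $(\R/\mathbb Z)^D$.

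Fix a unit vector $e$, an index $j\le D$ and $t>0$. For an integrable function $f$,
\[
\int r_N(z+tN^{-j}e\cdot y)f(y)\,dy=\sum_ac_ae^{2\pi i\omega_az}\,\hat f(2\pi t\,\omega_aN^{-j}e).
\]
If $a_{j+1}=\dots=a_D=0$, then $\omega_aN^{-j}\to a_j$. Otherwise $|\omega_a|N^{-j}\to\infty$, and the term vanishes in the limit by the Riemann--Lebesgue lemma. So, up to an error tending to zero uniformly in $z$, the sum equals
\[
\int F_j(x_1,\dots,x_{j-1},x_j+t\,e\cdot y)f(y)\,dy\qquad\text{at }x=x(z).
\]
For $f=p$, call this function $U_j(x)$. It satisfies $1\le U_j\le(1+\delta M)F_{j-1}$. For $f=\psi$, using $\int\psi=0$, it equals
\[
W_j(x)=\delta\,g(F_{j-1})\,\re\big(e^{2\pi ix_j}\hat\psi(2\pi te)\big).
\]
Both functions are continuous on the torus. For a complex vector $v$, the mean of $\re(e^{2\pi ix_j}v)\re(e^{2\pi ix_j}v)^\top$ over $x_j$ is $\frac12\re(vv^*)$. It follows that
\begin{equation}\label{eq:limit}
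\lim_{N\to\infty}G_{r_N,e}(tN^{-j})=\frac1\beta\,\E\Big[\frac{W_jW_j^\top}{U_j}\Big]\succeq\frac{S_j}{\beta(1+\delta M)}\,\re(\hat\psi\hat\psi^*)(2\pi te).
\end{equation}

\textbf{Step 3: summation.} As $\Gamma$ is positive definite, there is $T_0>1$ with
\[
\sum_i\lambda_i\int_{1/T_0}^{T_0}\re(\hat\psi\hat\psi^*)(2\pi te_i)\,\frac{dt}t\succeq(1-\eta/4)\,\Gamma .
\]
The matrices $G_{r,e}(t)$ are bounded uniformly in $r$, $e$ and $t$. Dominated convergence, \eqref{eq:limit} and \eqref{eq:S} give
\[
\lim_{N\to\infty}\sum_i\lambda_i\sum_{j=1}^D\int_{N^{-j}/T_0}^{N^{-j}T_0}G_{r_N,e_i}(t)\,\frac{dt}t\succeq2(1-\eta/2)(1-\eta/4)\,C(\alpha)\,\Gamma .
\]
For $N>T_0^2$, the $D$ intervals of integration are disjoint. They lie in $[1/T,T]$ with $T=T_0N^D$. Since $(1-\eta/2)(1-\eta/4)>1-\eta$ and $\Gamma$ is positive definite, the pattern $r=r_N$ has the required property for $N$ large.
\end{proof}

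Let $\Gamma^*$ maximize $\Phi$ on $\cG$, and apply Proposition~\ref{pr:lower} to $\Gamma=(1-\eta)\Gamma^*+\eta\Gamma_0$. Draw and publish the direction $e_i$ with probability $\lambda_i$, then use the mechanism of \eqref{eq:mix}. This gives
\[
\cJ_\alpha(K_\eps)\ge\frac{2(1-\eta)^2C(\alpha)\,\Phi^*}{\ell+2\log T},
\]
where $T$ does not depend on $\eps$. Letting $\eps\to0$ and then $\eta\to0$ completes the proof of Theorem~\ref{th:ls}.\qed

\subsection{Exact constants: proof of Theorem~\ref{th:exact}}\label{a:exact}
Both densities satisfy (H). The first two conditions are immediate, and the third holds because $\psi$ has integrable derivatives. Both densities are radial, so $f(t)=\hat p(te)$ is real and independent of $e$, and $\hat\psi(te)=t(if(t)e,f'(t))$. Consequently
\begin{equation}\label{eq:radial}
\Gamma(e)=\diag\Big(ee^\top\int_0^\infty tf^2\,dt,\ \int_0^\infty tf'^2\,dt\Big).
\end{equation}
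Put $s=\log\sigma$. Direct differentiation shows that $\mathcal Lp_\theta=0$, where
\begin{align*}
\mathcal L&=\sigma^2\Delta_m-\sigma\partial_\sigma=\sigma^2\Delta_m-\partial_s&&\text{(Gaussian)},\\
\mathcal L&=\sigma^2(\Delta_m+\partial_\sigma^2)+(1-\nu)\sigma\partial_\sigma=\sigma^2\Delta_m+\partial_s^2-\nu\partial_s&&\text{(Student)}.
\end{align*}
The first is the heat equation. The second is the extension equation of Caffarelli and Silvestre \cite{CS}.

\medskip
\emph{Lower bounds.} In the Gaussian case $f(t)=e^{-t^2/2}$, and \eqref{eq:radial} gives $\Phi^*=1/2$. In the Student case, the Fourier transform of $\mathcal Lp_\theta=0$ reads $f''+(1-\nu)f'/t=f$. Hence
\[
t(f^2+f'^2)=(tff')'-\nu ff' .
\]
The function $tf'(t)$ is a component of $\hat\psi(te)$, so it vanishes at $0$ and at infinity. Also $f(0)=1$ and $f(\infty)=0$. Integrating gives $\tr\Gamma(e)=\nu/2$ for all $e$, so $\Phi^*=\nu/2$. Theorem~\ref{th:ls} now yields both lower bounds.

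\medskip
\emph{Upper bounds.} Let $q\in\cQ_\alpha$. In both models $\theta\mapsto p_\theta\in L^1$ is smooth, and Lemma~\ref{le:H} gives
\begin{equation}\label{eq:pde}
\sigma^2\Phi(\cI_\theta(q))=c_1\partial_sH-c_2\partial_s^2H-e^{2s}\Delta_mH .
\end{equation}
Here $(c_1,c_2)=(1,0)$ in the Gaussian case and $(c_1,c_2)=(\nu,1)$ in the Student case.

Let $\chi$ be a smooth probability density with compact support in the interior of $B$. Fix a smooth nondecreasing function $\zeta_0$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $\ell>4$, set
\[
\zeta(s)=\zeta_0\big((s+\ell)/\sqrt\ell\big)\,\zeta_0\big(-s/\sqrt\ell\big).
\]
This function is supported in $[-\ell,0]$ and satisfies
\[
\int\zeta\ge\ell-2\sqrt\ell,\qquad\int(\zeta')_-=1,\qquad\|\zeta''\|_1=O(\ell^{-1/2}),\qquad\int\zeta(s)e^{2s}ds=O(\ell^{-1/2}).
\]
Multiply \eqref{eq:pde} by $\chi(m)\zeta(s)$ and integrate by parts. Using $0\le H\le C(\alpha)$, we obtain
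\begin{align*}
(\ell-2\sqrt\ell)\inf_{\theta\in K_\eps}\sigma^2\Phi(\cI_\theta(q))&\le-\iint H\,\big(c_1\chi\zeta'+c_2\chi\zeta''+e^{2s}\zeta\,\Delta\chi\big)\,dm\,ds\\
&\le C(\alpha)\big(c_1+O(\ell^{-1/2})\big).
\end{align*}
The remainder does not depend on $q$. Hence $\limsup_{\eps\to0}\ell\,\cJ_\alpha(K_\eps)\le c_1C(\alpha)$.\qed

\subsection{Minimax risk: proof of Proposition~\ref{pr:risk}}\label{a:risk}
By Lemma~\ref{le:rep}, the functions $u_\theta(z)$, $\dot u_\theta(z)$ and $\cI_\theta(q)$ are bounded and uniformly continuous in $\theta\in K$, uniformly in $z$ and $q$.

\medskip
\emph{Lower bound.} Take protocols whose rescaled risks converge, along a subsequence, to $R=\liminf nR_n(K)$. The information of $(Z_1,\dots,Z_n)$ is $n\cI_\theta(\bar q_n)$, where $\bar q_n$ is the uniform public mixture of $q_1,\dots,q_n$. Let $q$ be the mechanism that Lemma~\ref{le:compact} associates with $(\bar q_n)$.

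Let $\pi$ be a smooth prior density with compact support in the interior of $K$ and finite information matrix $\cI(\pi)$. The van Trees inequality \cite{VT,GL} states that the Bayes mean squared error matrix of any estimator dominates
\[
\Big(n\int\cI_\theta(\bar q_n)\pi(\theta)\,d\theta+\cI(\pi)\Big)^{-1}.
\]
By dominated convergence, for every $\eta>0$,
\[
R\ge\Big(\max_{\operatorname{supp}\pi}\rho\Big)^{-1}\tr\Big[W\Big(\int\cI_\theta(q)\pi(\theta)\,d\theta+\eta\,\Id\Big)^{-1}\Big].
\]
Shrinking $\pi$ to a point gives $R\ge1/[\rho(\theta)\Phi_W(\cI_\theta(q)+\eta\Id)]$ in the interior of $K$, and then on $K$ by continuity. Let $\eta\to0$ and take the supremum over $\theta$. We get $R\ge1/\cJ_\alpha(K)$.

\medskip
\emph{A preliminary estimator.} Let $(h_j)$ be a dense sequence in $U$. We claim that, for some $N$ and some $c>0$, the map $\Lambda(\theta)=(\int h_jp_\theta)_{j\le N}$ satisfies
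\[
|\Lambda(\theta)-\Lambda(\theta')|\ge c|\theta-\theta'|\qquad\text{on }K.
\]
Otherwise, for each $N$, some pair $\theta_N\ne\theta_N'$ violates this with $c=1/N$. Along a subsequence, the two points converge to $\theta$ and $\theta'$, and their normalized difference converges to a unit vector $v$. If $\theta\ne\theta'$, we obtain $p_\theta=p_{\theta'}$. If $\theta=\theta'$, we obtain $v^\top\dot p_\theta=0$. Both conclusions contradict the assumptions.

Let $q_0$ publish a uniform index $j\le N$ and a sign of mean $\tau h_j(X)$. Then $\cI_\theta(q_0)\succeq(\tau^2c^2/N)\Id$ on $K$, so $\cJ_\alpha(K)>0$. Fix $\eta\in(0,1)$ and let $\lceil\eta n\rceil$ individuals use $q_0$. Their outputs give an unbiased estimator $\hat\Lambda$ of $\Lambda(\theta)$, which is a mean of bounded independent vectors. A measurable minimizer $\tilde\theta$ of $|\hat\Lambda-\Lambda(\cdot)|$ over $K$ satisfies $c|\tilde\theta-\theta|\le2|\hat\Lambda-\Lambda(\theta)|$. Thus
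\begin{equation}\label{eq:four}
\sup_{\theta\in K}\E_\theta|\tilde\theta-\theta|^4=O(n^{-2}).
\end{equation}

\emph{Upper bound.} Let $q^*$ attain \eqref{eq:J}. The remaining $n'$ individuals use the public mixture $q$ of $q^*$ and $q_0$, with weights $1-\eta$ and $\eta$. This mechanism does not depend on $\tilde\theta$, so the protocol is non-interactive. Its information $\cI_\theta$ is uniformly positive definite on $K$ and dominates $(1-\eta)\cI_\theta(q^*)$. With $t_\theta=\dot u_\theta/u_\theta$, define the one-step estimator
\[
\hat\theta=\tilde\theta+\cI_{\tilde\theta}^{-1}\,\frac1{n'}\sum_it_{\tilde\theta}(Z_i),
\]
where the sum runs over this second group. Conditionally on $\tilde\theta$, its bias is
\[
\cI_{\tilde\theta}^{-1}\int t_{\tilde\theta}\,\big(u_\theta-u_{\tilde\theta}-\dot u_{\tilde\theta}^\top(\theta-\tilde\theta)\big)\,d\mu .
\]
By uniform continuity, there is a bounded function $\kappa$, tending to $0$ at $0$, such that this bias has norm at most $|\tilde\theta-\theta|\,\kappa(|\tilde\theta-\theta|)$ and the conditional covariance is at most $(\cI_\theta^{-1}+\kappa(|\tilde\theta-\theta|)\Id)/n'$. By \eqref{eq:four} and the Cauchy--Schwarz inequality, the expected squared bias is $o(1/n)$, uniformly on $K$. Therefore
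\[
\limsup_{n\to\infty}nR_n(K)\le\frac1{1-\eta}\sup_{\theta\in K}\frac{\tr(W\cI_\theta^{-1})}{\rho(\theta)}\le\frac1{(1-\eta)^2\cJ_\alpha(K)} .
\]
Letting $\eta\to0$ finishes the proof.\qed

\section{Proof of a technical result}\label{a:tech}
\begin{proof}[Proof of Lemma~\ref{le:Gamma}]
Since $\int\psi=0$, we have $|\hat\psi(\omega)|\le2b(|\omega|)$, and $b$ is bounded. By \eqref{eq:b} and (H), the function $\sup_{|\omega|=t}|\hat\psi(\omega)|^2$ is integrable against $dt/t$ on $(0,\infty)$. Finiteness and continuity of $\Gamma$ follow by dominated convergence. As $\psi$ is real, $\hat\psi(-\omega)$ is the conjugate of $\hat\psi(\omega)$, so $\Gamma$ is even.

Suppose that $v^\top\Gamma_0v=0$ for some $v=(v_m,v_\sigma)\in\R^{d+1}$. Then $v^\top\hat\psi$ vanishes identically. With $f_e(t)=\hat p(te)$, this means
\[
i(v_m\cdot e)f_e(t)+v_\sigma f_e'(t)=0\qquad\text{for all unit vectors $e$ and all }t>0 .
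\]
If $v_\sigma\neq0$, then $|f_e|$ is constant and equal to $1$, which contradicts the Riemann--Lebesgue lemma. So $v_\sigma=0$. Letting $t\to0$ then gives $v_m\cdot e=0$ for all $e$, and $v=0$.
\end{proof}

\end{document}
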